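\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\Range}{Range}

\title{A short proof of the Jacobian singularity theorem\\
for deflated nonlinear eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local convergence of Jarlebring's deflated Broyden method for nonlinear
eigenvalue problems depends on whether a certain Jacobian matrix is singular.
Jarlebring proved that it is singular exactly when the original problem has a
Jordan chain of length two. His theorem assumes that the deflated invariant
pair has an orthonormal basis, and that the new eigenvalue is geometrically
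simple, differs from the deflated ones, and has an eigenvector compatible with
the normalization. We give a simpler proof of the full theorem. One block
matrix product determines the range of the Jacobian, and both implications are
read off from it, without case distinctions or the construction of null
vectors. A similar product gives a criterion, in terms of algebraic
multiplicities, that also applies to normalized solutions whose eigenvalue has
already been deflated.
\end{abstract}

\section{Introduction}
Let $M:\CC\to\CC^{n\times n}$ be analytic. The associated nonlinear eigenvalue
problem (NEP) asks for $\lambda\in\CC$ and $v\neq0$ with
\begin{equation}\label{eq:nep}
  M(\lambda)v=0.
\end{equation}
Appending a normalization $c^Hv=1$ gives a square system of equations, to which
Newton's method and its relatives can be applied; see the survey \cite{GT}.
Criteria for the invertibility of the Jacobian of this system go back at least
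to Anselone and Rall \cite{AR}, and the singular case is analyzed in \cite{SX}.

Several eigenvalues can be represented together by an invariant pair. Kressner
\cite{Kressner} developed a block Newton method for such pairs and
characterized the invertibility of its derivative. Effenberger
\cite{Eff,EffPhD} showed how to deflate a known pair, so that further
eigenvalues can be computed one at a time; for later uses see \cite{CR,JL}.
Jarlebring \cite{J} combined this deflation with Broyden's method. Under
suitable local hypotheses, Broyden's method converges superlinearly at a root
with invertible Jacobian \cite{BDM}, and linearly at a class of singular roots
\cite{DK}. The convergence analysis in \cite{J} therefore rests on one theorem,
\cite[Theorem~5.1]{J}, which decides whether the Jacobian of the deflated
system is singular. For a geometrically simple eigenvalue $\lambda_1$ that has
not been deflated, whose eigenvector $v_1$ is compatible with the
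normalization, it states that this happens if and only if
\begin{equation}\label{eq:chain}
  M(\lambda_1)v_2+M'(\lambda_1)v_1=0\quad\text{for some }v_2\in\CC^n,
\end{equation}
that is, if and only if $v_1$ starts a Jordan chain of length two. Our purpose
is to simplify the proof of this theorem.

The proof in \cite{J}, which is the only direct one we know of, solves for the
null vectors of the Jacobian. It distinguishes two cases according to whether
their last entry vanishes. In each case it parametrizes the solutions of a
singular system with the matrix $M(\lambda_1)$, and then determines the
parameters from the constraint rows. An indirect route, also mentioned in
\cite{J}, is to apply the undeflated criterion to the deflated NEP. One must
then relate the multiplicities of the two NEPs, as in the theory of \cite{Eff}.

We compute the range of the Jacobian instead. A single matrix product shows
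that the constraint rows can be discarded, and the columns that deflation adds
to the remaining rows already lie in the range of $M(\lambda_1)$. No result on
multiplicities is needed, and neither is the undeflated criterion.

Some of the ingredients are familiar. Deciding the invertibility of a bordered
matrix by a range condition is classical; see Keller \cite{Keller}. The
identity \eqref{eq:U} below is due to Effenberger \cite{EffPhD}, and we include
its proof. The role of the normalization in removing the similarity freedom of
an invariant pair is known from \cite{BT,Kressner}. Our contribution is to
apply the Jacobian to these similarity directions, which makes the null vector
analysis unnecessary.

Section~\ref{sec:background} defines the deflated system. The theorem is proved
in Section~\ref{sec:main}. Section~\ref{sec:repeated} is a supplement, not
needed for that proof, which allows the eigenvalue to coincide with a deflated
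one.

\section{Background and the deflated system}\label{sec:background}
A pair $(X,S)\in\CC^{n\times p}\times\CC^{p\times p}$ is an \emph{invariant
pair} of \eqref{eq:nep} if
\begin{equation}\label{eq:inv}
  \frac1{2\pi i}\oint_\Gamma M(\xi)X(\xi I-S)^{-1}\,d\xi=0,
\end{equation}
where $\Gamma$ is a circle enclosing the spectrum $\lambda(S)$. For
$M(\lambda)=\sum_jM_jf_j(\lambda)$ this is the condition $\sum_jM_jXf_j(S)=0$
used in \cite{J}. We consider pairs with $X^HX=I$, which are in particular
minimal with index one. The case $p=0$, with no deflation, is allowed.

Deflation uses the entire function
\[
  U(\lambda)=\frac1{2\pi i}\oint_\Gamma
  M(\xi)X(\xi I-S)^{-1}(\xi-\lambda)^{-1}\,d\xi,
\]
where $\Gamma$ now also encloses $\lambda$.\footnote{In \cite[(4.6)]{J} the
factor $X$ is omitted by a misprint, and $S$ is written $\Lambda$. The formula
used there, $U(\lambda)=M(\lambda)X(\lambda I-S)^{-1}$ for
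$\lambda\notin\lambda(S)$, agrees with \eqref{eq:U}.} Multiply from the right
by $\lambda I-S=(\xi I-S)-(\xi-\lambda)I$. The first term gives $M(\lambda)X$
by Cauchy's formula, and the second gives zero by \eqref{eq:inv}. Hence
\begin{equation}\label{eq:U}
  U(\lambda)(\lambda I-S)=M(\lambda)X\qquad\text{for all }\lambda\in\CC.
\end{equation}

The \emph{deflated NEP}, with unknowns $v\in\CC^n$, $u\in\CC^p$ and
$\lambda\in\CC$, is
\begin{equation}\label{eq:deflated}
  M(\lambda)v+U(\lambda)u=0,\qquad X^Hv=0.
\end{equation}
In \cite{J}, Broyden's method is applied to \eqref{eq:deflated} together with
$c^Hv=1$, for a fixed $c\in\CC^n$. With $C=[\,X\;\;c\,]$, the Jacobian of this
system at $(v,u,\lambda)$ is the square matrix
\begin{equation}\label{eq:J}
  J_*=\begin{bmatrix}
    M(\lambda)&U(\lambda)&M'(\lambda)v+U'(\lambda)u\\
    C^H&0&0
  \end{bmatrix}\in\CC^{(n+p+1)\times(n+p+1)}.
\end{equation}

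\section{Singularity of the Jacobian}
\subsection{The range of the Jacobian}\label{sec:main}
The following statement contains \cite[Theorem~5.1]{J}; the hypotheses are
compared in Remark~\ref{rem:hyp}.

\begin{theorem}[Jacobian singularity]\label{thm:main}
Let $(X,S)$ be an invariant pair of \eqref{eq:nep} with $X^HX=I$. Let
$(\lambda_1,v_1)$ be an eigenpair of \eqref{eq:nep} such that
$\lambda_1\notin\lambda(S)$ and $C^H[\,X\;\;v_1\,]$ is invertible. Then
\begin{equation}\label{eq:sol}
  v=(I-XX^H)v_1,\qquad u=(\lambda_1I-S)X^Hv_1,\qquad\lambda=\lambda_1
\end{equation}
solves \eqref{eq:deflated}, and the Jacobian at this point satisfies
\begin{equation}\label{eq:range}
  \Range J_*=\Range\,[\,M(\lambda_1)\;\;M'(\lambda_1)v_1\,]\times\CC^{p+1}.
\end{equation}
In particular, if the null space of $M(\lambda_1)$ is one-dimensional, then
$J_*$ is singular if and only if \eqref{eq:chain} holds.
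\end{theorem}

\begin{proof}
By \eqref{eq:U} and \eqref{eq:sol}, for all $\mu\in\CC$,
\[
  M(\mu)v+U(\mu)u=M(\mu)v_1-(\mu-\lambda_1)U(\mu)X^Hv_1.
\]
This vanishes at $\mu=\lambda_1$, and $X^Hv=0$, so \eqref{eq:deflated} holds.
Write $M$, $M'$, $U$ for the values at $\lambda_1$. Differentiating the same
identity shows that the first block row of $J_*$ is
$[\,M\;\;\;U\;\;\;M'v_1-UX^Hv_1\,]$. This row has the same range as
$[\,M\;\;M'v_1\,]$, because $U=MX(\lambda_1I-S)^{-1}$.

Next, \eqref{eq:U} and $Mv_1=0$ give
\begin{equation}\label{eq:key}
  J_*\begin{bmatrix}X&v_1\\S-\lambda_1I&0\\0&0\end{bmatrix}
  =\begin{bmatrix}0\\C^H[\,X\;\;v_1\,]\end{bmatrix}.
\end{equation}
The lower block is invertible, so $\Range J_*$ contains
$\{0\}\times\CC^{p+1}$. It is therefore the product of the range of the first
block row with $\CC^{p+1}$, which is \eqref{eq:range}.

If $M$ has rank $n-1$, then \eqref{eq:range} is a proper subspace exactly when
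$M'v_1\in\Range M$, and this is \eqref{eq:chain}.
\end{proof}

\begin{remark}[Hypotheses and normalization]\label{rem:hyp}
The statement in \cite{J} also assumes that $S$ is upper triangular and that
$v_1\notin\Range X$. The first assumption is not needed. The second follows
from the others, since
\[
  0\neq\det\bigl(C^H[\,X\;\;v_1\,]\bigr)
  =\det\begin{bmatrix}I&X^Hv_1\\c^HX&c^Hv_1\end{bmatrix}=c^Hv.
\]
This also shows that $v\neq0$, and that $v_1$ can be scaled so that $c^Hv=1$.
Formula \eqref{eq:range} holds whatever the dimension of the null space of
$M(\lambda_1)$. It shows that $J_*$ is always singular when that dimension
exceeds one.
\end{remark}

\begin{remark}[Origin of the product \eqref{eq:key}]
A solution of \eqref{eq:deflated} is used to append a column to the pair
$(X,S)$. Similarity transformations that change only this column replace
$(v,u)$ by $(\beta v+Xy,\ \beta u+(S-\lambda_1I)y)$, with $y\in\CC^p$ and
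$\beta\neq0$. These changes preserve the first equation of
\eqref{eq:deflated}, so only the constraints detect them. The $p+1$ columns to
which $J_*$ is applied in \eqref{eq:key} span exactly these directions.
\end{remark}

\subsection{Eigenvalues that are already deflated}\label{sec:repeated}
If the iteration returns to a multiple eigenvalue, as in
\cite[Example~5.2]{J}, the assumption $\lambda_1\notin\lambda(S)$ fails. This
case can be handled by completing the similarity directions to a square block
triangular matrix. The resulting criterion is the one suggested by the
deflation theory of \cite{Eff}, and we include it for the sake of its direct
proof.

Let $m_M(\lambda)$ and $m_S(\lambda)$ be the orders of vanishing of
$\det M(\mu)$ and $\det(S-\mu I)$ at $\mu=\lambda$, with $m_M(\lambda)=\infty$
if $\det M$ vanishes identically.

\begin{theorem}[Remaining multiplicity]\label{thm:mult}
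Let $(X,S)$ be an invariant pair of \eqref{eq:nep} with $X^HX=I$, and let
$(v,u,\lambda)$ solve \eqref{eq:deflated} with $c^Hv=1$. Then
\begin{equation}\label{eq:det}
  \det J_*=\lim_{\mu\to\lambda}
  \frac{\det M(\mu)}{(\lambda-\mu)\det(S-\mu I)}.
\end{equation}
In particular, $J_*$ is invertible if and only if
$m_M(\lambda)=m_S(\lambda)+1$.
\end{theorem}

\begin{proof}
For $\mu\neq\lambda$ put $g(\mu)=(M(\mu)v+U(\mu)u)/(\mu-\lambda)$. By
\eqref{eq:U},
\[
  \begin{bmatrix}M(\mu)&U(\mu)&g(\mu)\\X^H&0&0\\c^H&0&0\end{bmatrix}
  \begin{bmatrix}I&X&v\\0&S-\mu I&u\\0&0&\lambda-\mu\end{bmatrix}
  =\begin{bmatrix}M(\mu)&0&0\\X^H&I&0\\c^H&c^HX&1\end{bmatrix}.
\]
By \eqref{eq:deflated}, $g(\mu)$ is a difference quotient, so the first factor
tends to $J_*$ as $\mu\to\lambda$. Taking determinants gives \eqref{eq:det}.
The limit is nonzero exactly when the numerator and the denominator vanish to
the same order.
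\end{proof}

\begin{example}[A Jordan block]
Take
\[
  M(\lambda)=\begin{bmatrix}\lambda&-1\\0&\lambda\end{bmatrix},\qquad
  c=\begin{bmatrix}1\\1\end{bmatrix}.
\]
The double eigenvalue $0$ has the Jordan chain $v_1=e_1$, $v_2=e_2$. Without
deflation, the normalized solution is $(v,\lambda)=(e_1,0)$. After deflating
$(X,S)=(e_1,0)$ we have $U(\lambda)=e_1$, and the normalized solution is
$(v,u,\lambda)=(e_2,1,0)$. The two Jacobians are
\[
  \begin{bmatrix}0&-1&1\\0&0&0\\1&1&0\end{bmatrix}
  \qquad\text{and}\qquad
  \begin{bmatrix}0&-1&1&0\\0&0&0&1\\1&0&0&0\\1&1&0&0\end{bmatrix}.
\]
The first is singular, with range $\operatorname{span}(e_1)\times\CC$ as in
\eqref{eq:range}. The second has determinant $1$, as in \eqref{eq:det}.
\end{example}

\section{Conclusions and outlook}
The Jacobian singularity theorem of \cite{J} follows from the range formula
\eqref{eq:range}, whose proof consists of one differentiation and one block
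product. The only property of the invariant pair that enters, besides
$X^HX=I$, is the identity \eqref{eq:U}. Our results concern the Jacobian. As in
\cite{J}, convergence rates must be taken from the general theory of Broyden's
method. We have also kept the restriction of that theorem to minimality index
one. For a higher index the constraints depend on $u$ and $\lambda$, and the
right-hand side of \eqref{eq:key} would have to be recomputed.

\end{document}
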